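\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\avg}{\operatorname{avg}}
\allowdisplaybreaks

\begin{document}

\title{Submodel Training with Cached Activations:\\ Exact Convergence and Minimax Latency\\ over Hierarchical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical independent submodel training (\texttt{HIST}) gives each of $N$ cells a disjoint part of a neural network. A round becomes $N$ times cheaper, but the convergence guarantee stops at an error floor that grows with $N$. This leaves open whether partitioning shortens training to a prescribed accuracy. We determine by how much it does. We propose \emph{cached} \texttt{HIST} (\texttt{C-HIST}), in which a client remembers the activations of its own samples and uses submodels only to update them. For smooth networks of any depth with $M$ units and arbitrarily heterogeneous data, \texttt{C-HIST} converges to a stationary point of the full network with no floor. It reaches gradient norm $\epsilon$ with latency
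\[
\mathcal O\Big(M+\Big(\frac MN+\frac{\delta M}{\sqrt N}+\sqrt M\Big)\frac{\Delta}{\epsilon^2}\Big),
\]
counted in units evaluated and transmitted per cell. Here $\Delta$ is the initial gap and $\delta$ is the dissimilarity of the cells' Hessians. For small $\epsilon$, we prove a matching oracle lower bound for all randomized algorithms, even those with unlimited memory and free communication. The optimal speedup over full-model training is therefore $\Theta(\min\{N,\sqrt N/\delta,\sqrt M\})$. It is at least of order $\sqrt N$ for any data, and it saturates at $\sqrt M$ even when all cells have the same loss.
\end{abstract}

\section{Introduction}

Hierarchical federated learning (FL) places edge servers between the clients and the cloud \cite{mcmahan,liu}. This relieves the cloud, but every client must still store, evaluate and transmit the whole model. Fang, Han and Brinton \cite{hist} proposed \texttt{HIST} to remove that requirement. The cloud splits the network into $N$ disjoint submodels, each cell trains one of them, and the split is redrawn in the next round. The purpose is to reduce training latency.

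Cheaper rounds reduce latency only if they lead to the same accuracy. The bound of \cite[Theorem~1]{hist} contains two terms that do not decay with training. One is proportional to the gradient dissimilarity across cells, and the other to $(N-1)$ times the squared norm of the model. Such terms are common in the submodel literature, and the underlying bias is already present for quadratics \cite{shulgin}. Below the floor, these results give no latency guarantee. We therefore ask: \emph{how much faster can $N$ cells train the full network by partitioning it?}

A submodel returns biased gradients because it computes the wrong activations. The alternating partition of \cite{hist} suggests a repair. That partition leaves every second layer intact, so the neurons of a partitioned layer affect the rest of the network only through one sum. A client owns a fixed dataset and can remember this sum for each of its samples. When the model moves, a random submodel gives an unbiased estimate of the \emph{change} in the sum, and the error of this estimate shrinks with the step. Backpropagated signals can be treated in the same way.

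\subsection{Main Contributions}
\begin{itemize}
\item We propose \texttt{C-HIST} (Section~\ref{sec:alg}). A client holds $\mathcal O(1/N)$ of the parameters at any time, together with its cache. The amortized computation, downlink and uplink of a cell per model update are each $\mathcal O(1/N)$ of those of full-model training.
\item We prove that \texttt{C-HIST} has no error floor (Section~\ref{sec:conv}). The result needs no convexity, no overparameterization and no bound on the norm of the iterates. Submodels may be as narrow as one unit per block.
\item We prove that its latency is minimax optimal up to an absolute constant at small $\epsilon$ (Section~\ref{sec:lat}). The lower bound reveals a barrier at $\sqrt M$ that more cells cannot overcome, even if they share everything they compute.
\end{itemize}
To our knowledge, this is the first proof that disjoint submodel training accelerates the exact training of deep networks, and the first matching limit on that acceleration.

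\subsection{Related Works}

\textbf{Submodel training:} Independent subnetwork training was introduced in \cite{yuan}. Analyses for shallow networks \cite{liao}, quadratics \cite{shulgin} and general smooth losses \cite{zhou,deng,hist} give convergence up to a residual error. Demidovich et al.\ \cite{mast} obtain exact convergence for a different objective, the expected loss of a sparsified model. Maass and Chizat \cite{maass} relate dropout to gradient masking in the limit of large residual networks. We study the original objective at every finite size.

\textbf{Variance reduction and stored activations:} Estimating increments is the idea of SARAH, SPIDER and PAGE \cite{sarah,spider,page}. Zhang and Xiao \cite{zhangxiao} apply it to every level of a composition, and Zhou, Xu and Gu \cite{snvrg} use nested reference points. Chen, Zhu and Song \cite{vrgcn} use stored activations to remove the bias of neighbor sampling in graph networks. We use all of these ideas, with the sampling taken over neurons. An additional difficulty here is that no participant ever forms a whole gradient estimate between refreshes. The cloud must assemble one from disjoint pieces, computed on different data with different cache errors.

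\textbf{Compression:} Permutation compressors \cite{permk} let each worker upload a disjoint piece of a gradient difference, and our uplink has this form. Gruntkowska et al.\ \cite{marinap} also reduce the downlink under a similarity condition. In both works every worker stores the full model and computes full gradients. For general smooth functions, sparsifying the downlink has limited benefit \cite{marinap,tyurin}. Our speedup comes from the structure of neural networks.

\textbf{Lower bounds:} We build on the hidden chains of Carmon et al.\ \cite{carmon}, and on the idea of Arjevani et al.\ \cite{arjevani} of confining a perturbation to the active link. The $\sqrt N$ lower bound for individually smooth finite sums is due to Peng, Tang and Jia \cite{peng}. Our heterogeneity term is a direct-sum version of it with bounded gradients and a similarity parameter, for which we give a self-contained construction. The $\sqrt M$ barrier needs a different instance, in which all cells have the same loss but cannot help each other.

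\section{Cached Hierarchical Independent Submodel Training}\label{sec:alg}

\subsection{System Model and Formulation}
A cloud server is connected to $N$ edge servers. Edge server $j$ serves a set $\mathcal C_j$ of clients, and client $i$ owns a finite dataset $\mathcal D_i$. Write $\avg_j$ for the average over $\xi\in\mathcal D_i$ followed by the average over $i\in\mathcal C_j$. The objective is
\[
f(x)=\frac1N\sum_{j=1}^N f_j(x),\qquad f_j(x)=\avg_j\,\psi\big(u_\Lambda(x;\xi);\xi\big),
\]
where $u_\Lambda\in\R^D$ is the output of the network and $\psi$ is the loss head.

\subsection{Preliminaries of Model Partitioning}
The network has $\Lambda$ blocks $\cA_1,\dots,\cA_\Lambda$ of $m$ \emph{units} each, and $M=\Lambda m$. Unit $a$ has parameters $x_a\in\R^p$. On a sample $\xi$ the network computes
\begin{equation}\label{eq:net}
u_0=0,\qquad u_l=u_{l-1}+\frac1M\sum_{a\in\cA_l}\phi_a(x_a,u_{l-1};\xi),\quad l=1,\dots,\Lambda .
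\end{equation}
In the alternating partition of \cite{hist}, a unit is a neuron of a partitioned layer together with its incoming and outgoing links. The state $u$ holds the pre-activations of the intact layers. A two-layer network has $\Lambda=1$. A deeper feedforward network is obtained by letting each block write to its own coordinates of $u$. In a residual network or a transformer, $u$ is the residual stream and a unit is a hidden neuron or an attention head.

We write $|\cdot|$ for the Euclidean norm and $\|x\|^2=\frac1M\sum_a|x_a|^2$. Gradients of $f$ are taken in the corresponding inner product, so $(\nabla f)_a=M\,\partial f/\partial x_a$.

The algorithm assumes that $N$ divides $m$. A \emph{random partition} splits every block uniformly into $N$ sets of size $m/N$, independently across blocks. Cell $j$ receives the $j$-th set of each block, which is a submodel of $k=M/N$ units. Each partition used below is drawn independently of the past.

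\subsection{Algorithm Description}
We omit $\xi$ from now on. Let $K$ be the constant of Assumption~\ref{as:smooth} below, and let $\Pi$ be the projection onto the ball of radius $K\exp(K)$. A backward pass through unit $a$ computes the vector--Jacobian product
\[
(g_a,b_a)(x_a,u,\lambda)=D\phi_a(x_a,u)^\top\Pi(\lambda),
\]
where $g_a$ is the parameter part and $b_a$ is the state part. Exact backpropagation reads
\begin{equation}\label{eq:bp}
\lambda_\Lambda=\nabla\psi(u_\Lambda),\qquad
\lambda_{l-1}=\lambda_l+\frac1M\sum_{a\in\cA_l}b_a(x_a,u_{l-1},\lambda_l),
\end{equation}
and gives $(\nabla f_j)_a=\avg_j\, g_a(x_a,u_{l-1},\lambda_l)$ for $a\in\cA_l$. The projection is inactive here, because $|\lambda_l|\le K(1+K/\Lambda)^\Lambda$.

Training proceeds in epochs of $H^2$ steps, where $H=\lceil\sqrt N\rceil$. Within an epoch we denote the iterates by $x^s$, and we call the steps $s=0,H,2H,\dots$ \emph{anchors}.

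\textbf{Clients:} For each sample, a client keeps a \emph{cache} $(\hat u_l,\hat\lambda_l)_{l=1}^\Lambda$, with $\hat u_0=0$. When the model moves from $x$ to $x^+$, the operation \textsc{Track} draws two random partitions. Let $\cS$ and $\cS'$ be the client's two submodels. The client receives their old and new parameters. For $l=1,\dots,\Lambda$ it computes
\begin{equation}\label{eq:fw}
\hat u_l^+-\hat u_l=\hat u_{l-1}^+-\hat u_{l-1}+\frac1k\sum_{a\in\cS\cap\cA_l}w_a,\qquad
w_a=\phi_a(x_a^+,\hat u_{l-1}^+)-\phi_a(x_a,\hat u_{l-1}).
\end{equation}
It then sets $\hat\lambda_\Lambda^+=\nabla\psi(\hat u_\Lambda^+)$, and for $l=\Lambda,\dots,2$ computes
\begin{equation}\label{eq:bw}
\hat\lambda_{l-1}^+-\hat\lambda_{l-1}=\hat\lambda_l^+-\hat\lambda_l+\frac1k\sum_{a\in\cS'\cap\cA_l}w_a',\qquad
w_a'=b_a(x_a^+,\hat u_{l-1}^+,\hat\lambda_l^+)-b_a(x_a,\hat u_{l-1},\hat\lambda_l).
\end{equation}
The client also keeps the cache of the last anchor. Caches are never transmitted.

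\textbf{Edge Servers:} The caches of cell $j$ at step $s$ define a vector $\hat G_j^s$ by
\[
(\hat G_j^s)_a=\avg_j\,g_a(x_a^s,\hat u^s_{l-1},\hat\lambda^s_l),\qquad a\in\cA_l .
\]
This vector is never formed in full. The operation $\textsc{Probe}(s,s')$ draws a random partition. Edge server $j$ broadcasts $x_a^s$ and $x_a^{s'}$ for the units $a$ of its submodel, averages its clients' replies, and returns $(\hat G_j^s-\hat G_j^{s'})_a$ for these units. The cloud concatenates the $N$ disjoint pieces.

\textbf{Cloud Server:} An epoch starts with \textsc{Refresh}. The cloud streams the model through every cell, at most $k$ units at a time, once forward and once backward. This makes all caches exact and gives the cloud the exact gradient. The cloud then combines probes as in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{\texttt{C-HIST}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: initial model, step size $\gamma$, number of epochs $T$
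\FOR{$t=0,\dots,T-1$}
\STATE Let $x^0$ be the current model. \textsc{Refresh}, and set $v^0=\nabla f(x^0)$
\FOR{$s=0,\dots,H^2-1$, written $s=eH+h$ with $0\le h<H$}
\STATE If $h=0$ and $e\ge1$: $v^s=v^{s-H}+{}$the mean of $H$ independent calls of $\textsc{Probe}(s,s-H)$
\STATE If $h\ge1$: $v^s=v^{eH}+\textsc{Probe}(s,eH)$
\STATE $x^{s+1}=x^s-\gamma v^s$
\STATE If $s<H^2-1$: \textsc{Track} from $x^s$ to $x^{s+1}$
\ENDFOR
\ENDFOR
\STATE Output a uniformly random iterate $x^{t,s}$ with $t<T$ and $s<H^2$
\end{algorithmic}
\end{algorithm}

\begin{remark}
A client holds $\mathcal O(k)$ units and three caches per sample. A cache has the same order of size as the intact-layer activations that backpropagation stores for one sample. For the two-layer classifier of \cite{hist}, it suffices to cache the $10$ logits of each $784$-pixel image.
\end{remark}

\section{Convergence Analysis of \texttt{C-HIST}}\label{sec:conv}

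\subsection{Assumptions}
\begin{assumption}\label{as:smooth}
For every unit and sample, the maps $\phi_a$ and $\psi$ and their derivatives are $K$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:gap}
The value of $f$ at the initial model exceeds $\inf f$ by at most $\Delta$.
\end{assumption}
\begin{assumption}\label{as:sim}
For all $x$ and $x'$,
\[
\frac1N\sum_{j=1}^N\big\|\nabla(f_j-f)(x)-\nabla(f_j-f)(x')\big\|^2\le\delta^2\|x-x'\|^2 .
\]
\end{assumption}

Assumption~\ref{as:smooth} holds, for example, for smooth activations and the cross-entropy loss when the weights and block inputs pass through a smooth bounded normalization. By Lemma~\ref{lem:cache}, it makes every $f_j$ $L$-smooth with $L$ depending only on $K$. Assumption~\ref{as:sim} is the Hessian variance condition of \cite{permk}. It always holds with $\delta=L$, so it places no restriction on the data.

\subsection{Analytical Results}
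\begin{theorem}\label{thm:up}
Let Assumptions~\ref{as:smooth}--\ref{as:sim} hold. There are constants $L$ and $\kappa$, depending only on $K$, such that \texttt{C-HIST} with
\[
\gamma=\frac1{L+A},\qquad A=5\delta\sqrt N+\frac{8\kappa N}{\sqrt M},
\]
satisfies
\begin{equation}\label{eq:rate}
\frac1{TH^2}\sum_{t=0}^{T-1}\sum_{s=0}^{H^2-1}\E\|\nabla f(x^{t,s})\|^2\le\frac{2(L+A)\Delta}{TH^2}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:up}. We note three implications.

\emph{No floor:} The right side of \eqref{eq:rate} tends to zero for every $N$. It involves neither the norm of the model nor the gradient dissimilarity. The constants do not depend on $p$, $D$ or the dataset sizes, and they depend on the depth only through $K$.

\emph{The impact of $N$:} If $N\lesssim\min\{\sqrt M,\delta^{-2}\}$, the number of steps is of the same order as for gradient descent on the full network. Partitioning then reduces the cost by a factor of order $N$.

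\emph{The role of the anchors:} Each probe carries the cache errors of the cells. Adding one probe per step, as SARAH would, can accumulate these errors $N$ times in an epoch. Probing only against the start of the epoch would replace $\delta\sqrt N$ by $\delta N$. Placing an anchor every $H$ steps and averaging $H$ probes there avoids both losses.

\subsection{Comparison with Convergence Analysis of Existing Works}
The analysis of \cite{hist} assumes only that the losses are smooth, and it allows stochastic gradients and local steps. We use the network structure \eqref{eq:net}, evaluate full local datasets, and contact the cloud at every step. In return, both non-vanishing terms disappear. This does not conflict with the bias found in \cite{shulgin}, which concerns gradients evaluated on the submodel alone.

\section{Minimax Training Latency}\label{sec:lat}

\subsection{Training Latency Analysis}
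As in \cite{hist}, the time to evaluate or transmit a submodel is proportional to its size. We take the cells to be equally fast and measure time in \emph{slots}. In a slot, each cell makes one query on each of its samples, of one of two types:
\begin{itemize}
\item a \emph{unit query} $(a,x_a,u,\lambda)$ returns $\phi_a(x_a,u)$ and $D\phi_a(x_a,u)^\top\lambda$;
\item a \emph{head query} $u$ returns $\psi(u)$ and $\nabla\psi(u)$.
\end{itemize}
In \texttt{C-HIST}, each unit query requires at most $p$ numbers to be sent down and $p$ to be sent up. The slot count therefore bounds the traffic on every link as well.

\begin{corollary}\label{cor:lat}
Under the conditions of Theorem~\ref{thm:up}, the output $\hat x$ of \texttt{C-HIST} satisfies $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$ after at most
\[
20M+40\Big(\frac{LM}N+\frac{5\delta M}{\sqrt N}+8\kappa\sqrt M\Big)\frac\Delta{\epsilon^2}
\]
slots.
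\end{corollary}
\begin{proof}
We have $N\le H^2\le2N$. An epoch has one refresh of $2M$ unit queries, at most $H^2$ tracks of $4k$ each, at most $2H^2$ probes of $2k$ each, and $H^2$ head queries. The total is at most $20M$. Take $T=\lceil 2(L+A)\Delta/(H^2\epsilon^2)\rceil$ in \eqref{eq:rate}.
\end{proof}

\subsection{A Matching Lower Bound}
An \emph{algorithm} knows the dimensions and the constants, and learns about $\phi_a$ and $\psi$ only through queries. Its queries in a slot, and its output $\hat x$, may be arbitrary measurable functions of a random seed and of all answers that \emph{any} cell received in earlier slots. Thus memory and communication are free, and cells may exchange activations. The only restriction from FL is that a cell evaluates the network on its own data. We call an algorithm \emph{unpartitioned} if all unit queries in a slot address the same unit. Hierarchical FedAvg, with any number of local steps, is unpartitioned.

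\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $K=2$, $0<\Delta\le1$, $0\le\delta\le1$ and $0<\epsilon^2\le c\min\{\Delta,1/N\}$, and let $\Lambda$ and $m$ be arbitrary. There are dimensions $p,D$ and a distribution over problems that satisfy Assumptions~\ref{as:smooth}--\ref{as:sim}, with one sample per cell, on which every algorithm that uses at most
\begin{equation}\label{eq:low}
c\Big(M+\Big(\frac MN+\frac{\delta M}{\sqrt N}+\sqrt M\Big)\frac\Delta{\epsilon^2}\Big)
\end{equation}
slots has $\E\|\nabla f(\hat x)\|^2>\epsilon^2$. For unpartitioned algorithms, the same holds with $cM\Delta/\epsilon^2$ in place of \eqref{eq:low}.
\end{theorem}
The proof is in Appendix~\ref{app:low}. Gradient descent attains the unpartitioned bound, so we obtain the following answer to our question.

\begin{corollary}
Let $K,\Delta,\delta$ be as in Theorem~\ref{thm:low}, let $N$ divide $m$, and let $\epsilon^2\le c\Delta/M$. The minimax latency is smaller than that of the best unpartitioned algorithm by a factor
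\[
\Theta\Big(\min\Big\{N,\ \frac{\sqrt N}\delta,\ \sqrt M\Big\}\Big),
\]
and \texttt{C-HIST} attains this factor.
\end{corollary}

\emph{The useful number of cells:} The speedup saturates at $N\asymp\max\{\sqrt M,\delta^2M\}$, that is, at submodels of about $\min\{\sqrt M,\delta^{-2}\}$ units. For $\delta\asymp1$ it equals $\sqrt N$ up to a constant, for every admissible $N$.

\emph{The source of the barrier:} Suppose that all units move by $r$ and that their outputs change in orthogonal directions. The network output then moves by $r/\sqrt M$. For $r\asymp\epsilon\sqrt M$, this is enough for a smooth head to change the gradient by $\epsilon$. Detecting the change requires a cell to evaluate a constant fraction of the units on its own data, while the loss has fallen by only $\epsilon r$. Repeating this costs $M\cdot\Delta/(\epsilon r)\asymp\sqrt M\Delta/\epsilon^2$ slots.

\begin{remark}
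Theorem~\ref{thm:low} is a lower bound on computation. It shows that \texttt{C-HIST} is optimal in wall-clock time when transmitting a unit takes at most a constant multiple of the time needed to evaluate it. We do not claim optimality for much slower links.
\end{remark}

\section{Conclusion and Future Work}
Disjoint submodels can train the full network exactly once clients remember their own activations. The best possible gain in latency is of order $\min\{N,\sqrt N/\delta,\sqrt M\}$, and \texttt{C-HIST} achieves it. The results are theoretical, and we have not optimized the constants. The cache grows with the local dataset, and we assume full participation and error-free links. Minibatches, cells of unequal speed and noisy over-the-air aggregation remain open.

\appendices

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

Fix an epoch and put
\[
V_e=\sum_{s=eH}^{eH+H-1}\E\|x^{s+1}-x^s\|^2,\qquad V=\sum_{e=0}^{H-1}V_e .
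\]
The proof uses two lemmas, which are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:cache}
There are $L$ and $\kappa$, depending only on $K$, such that every $f_j$ is $L$-smooth and
\[
\E\|\hat G_j^s-\nabla f_j(x^s)\|^2\le\kappa^2V/k\qquad\text{for all $j$ and $s<H^2$.}
\]
\end{lemma}
\begin{lemma}\label{lem:est}
$\sum_{s<H^2}\E\|v^s-\nabla f(x^s)\|^2\le A^2V$.
\end{lemma}

Smoothness and $x^{s+1}=x^s-\gamma v^s$ give the standard inequality \cite{page}
\[
f(x^{s+1})\le f(x^s)-\frac\gamma2\|\nabla f(x^s)\|^2-\frac12\Big(\frac1\gamma-L\Big)\|x^{s+1}-x^s\|^2+\frac\gamma2\|v^s-\nabla f(x^s)\|^2 .
\]
Sum over the epoch, take expectations and apply Lemma~\ref{lem:est}. Since $\gamma A^2\le A=1/\gamma-L$, the last two terms have a nonpositive total. Hence
\[
\frac\gamma2\sum_{s<H^2}\E\|\nabla f(x^s)\|^2\le\E f(x^0)-\E f(x^{H^2}).
\]
Summing over the epochs proves \eqref{eq:rate}. \qed

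\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

In this appendix, and in the proofs of Lemmas~\ref{lem:chain}--\ref{lem:bar}, $C$ denotes absolute constants, $t$ indexes the levels of a chain, and $e$ denotes a hidden unit vector. The initial model is $0$ and $\eta=6\epsilon$. In all instances the units ignore their input state, so the division into blocks plays no role.

Fix smooth functions on $\R$ as follows.
\begin{itemize}
\item $\chi$ is odd, $\chi(z)=z$ on $[-1,1]$, $0\le\chi'\le1$, and $\chi$ is constant on $[2,\infty)$. Thus $|\chi|\le2$.
\item $\Theta$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.
\item $q(z)=-z$ for $z\le0$ and $q(z)=-\chi(z)$ for $z\ge0$. Thus $q\ge-2$, and $q(z)=-z$ for all $z\le1$.
\end{itemize}
Let $C_1=3+4\sup(\Theta')^2$ and $R\ge2C_1$. For $z\in\R^{p_0}$ define
\[
\rho_R(z)=R\,\chi\Big(\frac{|z|}R\Big)\frac z{|z|},\qquad \omega(z)=C_1\int_0^{|z|}\Theta\Big(\frac s{2R}\Big)\,ds .
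\]
The map $\rho_R$ is the identity on the ball of radius $R$. It is $1$-Lipschitz and bounded by $2R$. Also $|\nabla\omega|\le C_1$, and the second derivatives of $\rho_R$ and $\omega$ have norm at most $C/R$. None of these bounds depends on $p_0$.

The chain has $J$ levels of $n$ vectors $z_{t,i}\in\R^{p_0}$ each, with norm $\|z\|^2=\frac1n\sum_{t,i}|z_{t,i}|^2$. Given unit vectors $e_{t,i}$, define \emph{readouts} and \emph{gates} by
\[
y_{t,i}=\langle e_{t,i},\rho_R(z_{t,i})\rangle,\qquad
\Gamma_1=1,\qquad \Gamma_{t+1}=\Theta\Big(\frac1n\sum_i\Theta(y_{t,i})\Big)\quad(1\le t\le J).
\]
Let $\beta:\R^n\to[0,4]$ be smooth, with $\beta(0)\le2$ and $0\le n\,\partial_i\beta\le1$. Put
\begin{equation}\label{eq:F}
F(z)=\sum_{t=1}^J\Big[\frac1n\sum_i\big(q(y_{t,i})+\omega(z_{t,i})\big)+(1-\Gamma_t)\,\beta(y_t)\Big].
\end{equation}
While gate $t$ is closed, the term $\beta$ will cancel the slope of $q$ near zero and so hide level $t$.

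\begin{lemma}\label{lem:chain}
$F(0)-\inf F\le4J$. Moreover, $\|\nabla F(z)\|^2\ge1/8$ whenever $\Gamma_{J+1}<1$.
\end{lemma}

Call a number $Q$ \emph{insufficient} if there is a distribution over problems as in Theorem~\ref{thm:low} on which every algorithm with at most $Q$ slots has $\E\|\nabla f(\hat x)\|^2>\epsilon^2$. The next two lemmas hold for a sufficiently large absolute constant $C_2$, once $c$ is small enough.

\begin{lemma}\label{lem:het}
Let $(n,r)=(1,C_2\eta)$ or, if $\delta>0$, let $(n,r)=(N,C_2\eta\sqrt N/\delta)$. If $J=\lfloor\Delta/(4\eta r)\rfloor\ge1$, then $MnJ/(16N)$ is insufficient. In the first case, $MJ/2$ is insufficient for unpartitioned algorithms.
\end{lemma}
\begin{lemma}\label{lem:bar}
Let $J=\max\{1,\lfloor\Delta/(4C_2\eta^2\sqrt M)\rfloor\}$. Then $MJ/8$ is insufficient.
\end{lemma}

Lemma~\ref{lem:bar} gives constant multiples of $M$ and of $\sqrt M\Delta/\epsilon^2$. In the first case of Lemma~\ref{lem:het} we have $J\ge1$, because $\epsilon^2\le c\Delta$. This gives a constant multiple of $M\Delta/(N\epsilon^2)$, and also the claim on unpartitioned algorithms. The second case gives a constant multiple of $\delta M\Delta/(\sqrt N\epsilon^2)$ when $J\ge1$. When $J=0$, that term is $\mathcal O(M)$. Choosing the instance with the largest bound proves \eqref{eq:low}. \qed

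\section{Proof of Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:cache}}
Here $C$ depends only on $K$. The maps $\phi_a$, $g_a$ and $b_a$ are $C$-Lipschitz, since $\Pi$ is bounded and nonexpansive. We use the discrete Gronwall inequality: if $a_l\le B+\frac C\Lambda\sum_{l'<l}a_{l'}$ for all $l\le\Lambda$, then $a_l\le B\exp(C)$. Fix a cell and one of its samples.

\emph{Step 1: increments.} Consider one call of \textsc{Track}. Let $\sigma=\frac1k\sum_{a\in\cS}|x_a^+-x_a|$, and define $\sigma'$ from $\cS'$ in the same way. By Jensen's inequality, $\E\sigma^2$ and $\E\sigma'^2$ are at most $\E\|x^+-x\|^2$. A submodel has $k/\Lambda$ units in each block, so \eqref{eq:fw} gives
\[
|\hat u_l^+-\hat u_l|\le K\sigma+\frac K\Lambda\sum_{l'<l}|\hat u_{l'}^+-\hat u_{l'}| .
\]
Hence $|\hat u_l^+-\hat u_l|\le C\sigma$. The same argument, applied to \eqref{eq:bw} in decreasing order of $l$, gives $|\hat\lambda_l^+-\hat\lambda_l|\le C(\sigma+\sigma')$. Define $w_a$ and $w_a'$ by \eqref{eq:fw} and \eqref{eq:bw} for all units, whether sampled or not. Both are at most $C(|x_a^+-x_a|+\sigma+\sigma')$ in norm, so
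\begin{equation}\label{eq:w}
\frac1M\sum_a\E\big(|w_a|^2+|w_a'|^2\big)\le C\,\E\|x^+-x\|^2 .
\end{equation}

If the cache is exact and $\cS=\cS'$ contains all units, with $k=M$, then \textsc{Track} is exact and $\sigma\le\|x^+-x\|$. The value of $g_a$ then changes by at most $C(|x_a^+-x_a|+\|x^+-x\|)$. This proves that $f_j$ is $L$-smooth.

\emph{Step 2: defects.} Define
\begin{align*}
r_l&=\hat u_l-\frac1M\sum_{l'\le l}\sum_{a\in\cA_{l'}}\phi_a(x_a,\hat u_{l'-1}),\\
r_l'&=\hat\lambda_l-\nabla\psi(\hat u_\Lambda)-\frac1M\sum_{l'>l}\sum_{a\in\cA_{l'}}b_a(x_a,\hat u_{l'-1},\hat\lambda_{l'}).
\end{align*}
Both vanish after \textsc{Refresh}. A call of \textsc{Track} adds $\sum_{l'\le l}\zeta_{l'}$ to $r_l$, where
\[
\zeta_l=\frac1k\sum_{a\in\cS\cap\cA_l}w_a-\frac1M\sum_{a\in\cA_l}w_a .
\]
It adds $\sum_{l'>l}\zeta'_{l'}$ to $r_l'$, where $\zeta_l'$ is formed from $\cS'$ and $w_a'$.

Reveal the partitions block by block, in the order in which the algorithm uses them. The vectors $w_a$ with $a\in\cA_l$ are determined before $\cS\cap\cA_l$ is drawn, and the same holds for $w_a'$ and $\cS'\cap\cA_l$. So the $\zeta_l$ and $\zeta_l'$ are martingale differences, across both blocks and steps. Sampling without replacement has no larger variance than sampling with replacement. Therefore $\E|\zeta_l|^2\le\frac1{kM}\sum_{a\in\cA_l}\E|w_a|^2$, and likewise for $\zeta_l'$. Orthogonality and \eqref{eq:w} show that, at every step of the epoch,
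\[
\E|r_l|^2\le CV/k,\qquad \E|r_l'|^2\le CV/k .
\]

\emph{Step 3: errors.} Let $u_l,\lambda_l$ be the exact values at the current model, and put $a_l=(\E|\hat u_l-u_l|^2)^{1/2}$. Subtracting \eqref{eq:net} from the definition of $r_l$ and using Minkowski's inequality gives
\[
a_l\le C\sqrt{V/k}+\frac K\Lambda\sum_{l'<l}a_{l'} .
\]
So $a_l\le C\sqrt{V/k}$. Subtracting \eqref{eq:bp} from the definition of $r_l'$ then gives $\E|\hat\lambda_l-\lambda_l|^2\le CV/k$ in the same way. The lemma follows from the Lipschitz property of $g_a$, Jensen's inequality for $\avg_j$, and averaging over $a$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}
Put $\bar G^s=\frac1N\sum_j\hat G_j^s$ and $\mathcal E=\kappa^2V/k$. In a probe, the cell that receives a given unit is uniformly distributed. Given the past, $\textsc{Probe}(s,s')$ therefore has mean $\bar G^s-\bar G^{s'}$ and variance
\[
\frac1N\sum_j\big\|(\hat G_j^s-\hat G_j^{s'})-(\bar G^s-\bar G^{s'})\big\|^2 .
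\]
Split $\hat G_j^s-\hat G_j^{s'}$ into the true gradient difference and two cache errors. Centering over $j$ does not increase a mean square. By Assumption~\ref{as:sim} and Lemma~\ref{lem:cache}, the expected variance is at most $3\delta^2\E\|x^s-x^{s'}\|^2+6\mathcal E$. If $s'=eH$ and $s'\le s\le s'+H$, this is at most $3\delta^2HV_e+6\mathcal E$.

We have $v^0=\bar G^0$, and the means of the probes telescope. Thus $v^s-\bar G^s$ is a sum of martingale differences. For $s=eH+h$ we obtain
\begin{align*}
\E\|v^s-\bar G^s\|^2&\le\frac1H\sum_{e'<e}\big(3\delta^2HV_{e'}+6\mathcal E\big)+3\delta^2HV_e+6\mathcal E\\
&\le3\delta^2V+3\delta^2HV_e+12\mathcal E .
\end{align*}
The sum over $s<H^2$ is at most $H^2(6\delta^2V+12\mathcal E)$. Also $\E\|\bar G^s-\nabla f(x^s)\|^2\le\mathcal E$. Using $H^2\le2N$ and $k=M/N$,
\[
\sum_{s<H^2}\E\|v^s-\nabla f(x^s)\|^2\le H^2(12\delta^2V+26\mathcal E)\le\Big(24\delta^2N+\frac{52\kappa^2N^2}M\Big)V\le A^2V. \qed
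\]

\subsection{Proof of Lemma~\ref{lem:chain}}
We have $F(0)\le2J$ and $F\ge-2J$. The $(t,i)$ component of $\nabla F$ is
\[
d_{t,i}\,D\rho_R(z_{t,i})^\top e_{t,i}+\nabla\omega(z_{t,i}),
\]
where
\[
d_{t,i}=q'(y_{t,i})+(1-\Gamma_t)\,n\,\partial_i\beta(y_t)-n\,\frac{\partial\Gamma_{t+1}}{\partial y_{t,i}}\,\beta(y_{t+1}).
\]
The last term is absent for $t=J$. It is nonpositive, and $|d_{t,i}|\le C_1-1$.

Let $t$ be the first level with $\Gamma_{t+1}<1$. Then $\Gamma_t=1$, and more than $n/2$ indices have $y_{t,i}<\frac12$. Each of them has $d_{t,i}\le-1$. There are two cases for such an index.
\begin{itemize}
\item If $|z_{t,i}|\le R$, the component equals $d_{t,i}e_{t,i}+\alpha z_{t,i}$ with $0\le\alpha\le2C_1/R\le1$. Its inner product with $e_{t,i}$ is at most $-\frac12$.
\item If $|z_{t,i}|>R$, then $|\nabla\omega|=C_1$, so the component has norm at least $1$.
\end{itemize}
Hence $\|\nabla F\|^2\ge\frac12\cdot\frac14$. \qed

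\subsection{Proof of Lemma~\ref{lem:het}}
\emph{Instance.} Take $R\ge\sqrt N$ and $\beta(y_t)=2+\frac1n\sum_i\chi(y_{t,i})$. Every unit has its own copy of the chain, with independent uniform unit vectors $e_{t,i}$, which we call \emph{secrets}. Its parameter is $x_a=rz/\sqrt n$, so that $|x_a|=r\|z\|$. Let $D=1$ and $\psi(u)=u$. On the sample of cell $j$, the unit outputs $\eta rF_j(z)$, where
\begin{gather*}
F_j=F-\sum_{t=1}^J\Xi_tB_{t,j},\qquad \Xi_t=\Gamma_t\exp(-\Sigma_t),\qquad\Sigma_t=\sum_{t<s\le J}\Gamma_s,\\
B_{t,j}=\sqrt n\Big[\chi\Big(\frac{y_{t,j}}{\sqrt n}\Big)-\frac1n\sum_i\chi\Big(\frac{y_{t,i}}{\sqrt n}\Big)\Big].
\end{gather*}
For $n=1$ we read the index $j$ as $1$, and then $B_{t,j}=0$. The $B_{t,j}$ average to zero over $j$. So $f$ is the average over the units of their functions $\eta rF$, and its initial gap is at most $4\eta rJ\le\Delta$.

\emph{Regularity.} Let dots denote derivatives along a direction $w$ with $\|w\|=1$. Put $w_t^2=\frac1n\sum_i|w_{t,i}|^2$ and $w_0=0$. An average over $i$ of $q(y_{t,i})$, $\chi(y_{t,i})$, $\Theta(y_{t,i})$ or $\omega(z_{t,i})$ has first derivative at most $Cw_t$ and second derivative at most $Cw_t^2$ in absolute value. Hence $|\dot F|\le C\sqrt J$ and $|\ddot F|\le C$.

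Since $\Theta\ge0$ and $\Theta''$ is bounded, $(\Theta')^2\le C\Theta$. It follows that
\[
|\dot\Gamma_t|\le C\sqrt{\Gamma_t}\,w_{t-1},\qquad|\ddot\Gamma_t|\le Cw_{t-1}^2,\qquad|\dot\Sigma_t|\le C\sqrt{\Sigma_t},\qquad|\ddot\Sigma_t|\le C .
\]
The product rule then gives
\[
\Xi_t+|\dot\Xi_t|+|\ddot\Xi_t|\le C\big(w_{t-1}^2+\Gamma_t\exp(-\Sigma_t/2)\big).
\]
The intervals $[\Sigma_t,\Sigma_t+\Gamma_t)$ are disjoint and have length at most one. Comparison with $\int_0^\infty\exp(-s/2)\,ds$ shows that the right side has sum at most $C$ over $t$.

Since $|w_{t,i}|\le\sqrt n\le R$, the function $B_{t,j}$ and its first two derivatives are bounded by $C\sqrt n$. The first two derivatives of $F_j-F$ are therefore bounded by $C\sqrt n$. After scaling, a unit is $C\eta(\sqrt J+\sqrt n)$-Lipschitz and has second derivative at most $C\eta\sqrt n/r$. Assumption~\ref{as:sim} holds with constant $C\eta\sqrt n/r$, and with constant $0$ if $n=1$. Finally, $\eta^2J\le1/(4C_2)$ and $\eta^2n\le36c$. So all assumptions hold for large $C_2$ and small $c$.

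\emph{An idealized run.} Give each unit a \emph{frontier} $t$, initially $1$. When cell $j$ queries a unit with $t\le J$, disclose its secret $e_{t,j}$. Answer the query with all undisclosed secrets replaced by zero. If more than $n/8$ secrets of level $t$ are disclosed at the end of a slot, disclose the rest of that level and increase $t$ by one.

The choice of the next secret to disclose depends only on the history. Given the history, the undisclosed secrets therefore remain independent and uniform. At any query, and at the output, the readout of a secret that is undisclosed at that time has second moment at most $4R^2/p_0$. The number of these readouts does not depend on $p_0$. For large $p_0$, with probability at least $\frac12$, all of them are below $\frac14$ in absolute value. Here a secret counts as undisclosed if it was so at the start of the slot.

On this event the idealized answers are the true ones. To see this, consider a query of cell $j$ to a unit with frontier $t\le J$. The following statements hold in a neighborhood of the query, both for the true secrets and after the replacement.
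\begin{itemize}
\item On every level $s\ge t$, at most $n/8$ readouts exceed $\frac14$. So $\Gamma_s=\Xi_s=0$ for $s>t$, and $\Xi_t=\Gamma_t$.
\item On every level $s>t$, the terms $q$ and $\beta$ add up to the constant $2$.
\item An undisclosed readout $y_{t,i}$ with $i\ne j$ enters $F_j$ only through
\[
\frac{y_{t,i}}n\big[-1+(1-\Gamma_t)+\Gamma_t\big]=0 .
\]
\end{itemize}
By induction over the slots, the true run coincides with the idealized run on this event.

\emph{Counting.} A frontier passes level $J$ only after at least $nJ/8$ queries to its unit. In $MnJ/(16N)$ slots this happens for at most $M/2$ units. Every other unit has $\Gamma_{J+1}=0$ at the output. Lemma~\ref{lem:chain} gives $\|\nabla f(\hat x)\|^2\ge\eta^2/16$ on our event, so $\E\|\nabla f(\hat x)\|^2\ge\eta^2/32>\epsilon^2$.

An unpartitioned algorithm moves at most one frontier per slot, by one level. For it, the same conclusion holds after $MJ/2$ slots. \qed

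\subsection{Proof of Lemma~\ref{lem:bar}}
\emph{Instance.} Put $\nu=C_2\eta$. Let $r=\nu\sqrt M$ if $\Delta\ge4\eta\nu\sqrt M$. Otherwise let $r=\nu$, in which case $J=1$. In both cases $4\eta rJ\le\Delta$. Put $\tau=\nu/r\le1$ and take $R\ge C_2/r$.

We use one chain with $n=M$, whose index $i$ is the unit $a$. Let $x_a=r(z_{1,a},\dots,z_{J,a})$, so that $\|x\|=r\|z\|$. All units share the secret $e_{t,a}=e_t$ of level $t$, and $e_1,\dots,e_J$ are independent and uniform. Let
\[
\beta(y_t)=\tau\big(2+\chi(\bar y_t/\tau)\big),\qquad\bar y_t=\frac1M\sum_ay_{t,a}.
\]
Fix a public unit vector $e_0$ and put $z_{0,a}=e_0$. For each cell $j$, unit $a$ and level $0\le t<J$, let $W_{j,t,a}$ be an independent Haar orthogonal $p_0\times p_0$ matrix. We call $W_{j,t,a}e_t$ a \emph{key} of cell $j$.

The state $u$ consists of a scalar $\sigma$, vectors $\mu_t$ for $1\le t\le J$, and vectors $\theta_{t,a}$ for $0\le t<J$ and all $a$. In cell $j$, unit $a$ outputs
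\[
\sigma=\eta r\sum_{t=1}^J\big[q(y_{t,a})+y_{t,a}+\omega(z_{t,a})\big],\qquad
\mu_t=r\rho_R(z_{t,a}),\qquad
\theta_{t,a}=\nu\sqrt M\,W_{j,t,a}\,\rho_R(z_{t,a}),
\]
and $\theta_{t,a'}=0$ for $a'\ne a$. The head of cell $j$ forms
\begin{gather*}
\tilde y_t=\langle e_t,\rho_{2R}(\mu_t/r)\rangle,\qquad
\tilde y_{t,a}=\big\langle W_{j,t,a}e_t,\ \rho_{2R}(\sqrt M\,\theta_{t,a}/\nu)\big\rangle,\\
\tilde\Gamma_t=\Theta\Big(\frac1M\sum_a\Theta(\tilde y_{t-1,a})\Big),
\end{gather*}
and returns
\begin{equation}\label{eq:head}
\psi(u)=\sigma+\eta\nu\sum_{t=1}^J\Big[-\frac{\tilde y_t}\tau+(1-\tilde\Gamma_t)\Big(2+\chi\Big(\frac{\tilde y_t}\tau\Big)\Big)\Big].
\end{equation}
The network output is the average of the unit outputs. At this point $\rho_{2R}$ acts as the identity, so $\tilde y_t=\bar y_t$, $\tilde y_{0,a}=1$, and $\tilde y_{t,a}=y_{t,a}$ for $t\ge1$. Hence $f_j=\eta rF$ for every cell. Assumption~\ref{as:gap} holds, and Assumption~\ref{as:sim} holds with constant $0$.

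\emph{Regularity.} The $\sigma$ part of a unit is $C\eta\sqrt J$-Lipschitz and has second derivative at most $C\eta/r$. The $\mu$ part is $1$-Lipschitz and has second derivative at most $C/(rR)$. The same bounds hold for the $\theta$ part, because $\theta_{0,a}$ is constant and levels $t\ge1$ occur in it only when $r=\nu\sqrt M$.

For the head, take a unit direction, and let $\alpha_t$ be the norm of its components on $\mu_t$ and $(\theta_{t-1,a})_a$. Along it, both $\tilde y_t/\tau$ and $\tilde\Gamma_t$ have first derivative at most $C\alpha_t/\nu$ and second derivative at most $C\alpha_t^2/\nu^2$ in absolute value. For $\tilde\Gamma_t$ we used $\sum_a|\dot\theta_{t-1,a}|\le\sqrt M\alpha_t$. So $\psi$ is $(1+C\eta\sqrt J)$-Lipschitz and has second derivative at most $C\eta/\nu$. Since $\eta^2J\le1/(4C_2)$, Assumption~\ref{as:smooth} holds with $K=2$ for large $C_2$.

\emph{An idealized run.} Let $Q\le MJ/8$ be the number of slots. There is now one frontier $t_*$, initially $0$. The secrets $e_0,\dots,e_{t_*}$ and all keys of levels below $t_*$ are disclosed. While $t_*<J$, a query of cell $j$ to unit $a$ discloses the key $W_{j,t_*,a}e_{t_*}$. If some cell has more than $M/8$ disclosed keys of level $t_*$ at the end of a slot, we disclose all keys of that level and $e_{t_*+1}$, and increase $t_*$ by one. The products with $W_{j,t,a}$ and $W_{j,t,a}^\top$ that a unit query requires are revealed truthfully. In all other expressions, undisclosed secrets and keys are replaced by zero.

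Each disclosure is either a secret or a product of some $W$ or $W^\top$ with a vector determined by the history. Given the history, the undisclosed secrets and the matrices therefore remain independent, and the secrets remain uniform. Each $W$ is known on a subspace $U$ and is a uniformly random isometry from $U^\perp$ onto $(WU)^\perp$. This follows by induction from the invariance of Haar measure: revealing $Wz$ adds $z$ to $U$, and revealing $W^\top z$ adds $W^\top z$ to $U$.

A readout of an undisclosed secret has second moment at most $16R^2/p_0$. Next consider a key $We_t$ at a slot in which it is still undisclosed. Then $\dim U\le2Q$. Once $e_t$ is disclosed, any query that enlarges $U$ also discloses the key. So $U$ equals the subspace $U'$ that was known at the earlier of two times: the present, and the moment just before $e_t$ is disclosed. For $t=0$ we have $U'=\{0\}$. For $t\ge1$, the subspace $U'$ is independent of $e_t$. In both cases the orthogonal projection $P_{U'}$ satisfies $\E|P_{U'}e_t|^2\le2Q/p_0$.

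Let $z$ be determined by the history, with $|z|\le4R$. Given the history and $e_t$, the variable $\langle WP_{U^\perp}e_t,z\rangle$ has mean zero and second moment at most $16R^2/(p_0-2Q)$. Hence
\[
\E\big[\langle We_t,z\rangle^2\,\mathbf 1\{\text{the key is undisclosed}\}\big]\le16R^2\Big(\frac{2Q}{p_0}+\frac1{p_0-2Q}\Big).
\]
This tends to zero as $p_0\to\infty$. For large $p_0$, with probability at least $\frac12$, every readout of an undisclosed secret or key is below $\tau/4$ in absolute value, at all queries and at the output.

On this event the idealized answers are again the true ones.
\begin{itemize}
\item A unit depends on a secret $e_t$, $t\ge1$, only through $q(y_{t,a})+y_{t,a}$. This vanishes for $y_{t,a}\le1$.
\item At a head query and for $t>t_*$, the querying cell has at most $M/8$ disclosed keys of level $t-1$. So $\tilde\Gamma_t=0$ near the query. Since $|\tilde y_t/\tau|<1$, the $t$-th bracket of \eqref{eq:head} equals $2$ there. The brackets with $t\le t_*$ involve only disclosed vectors.
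\end{itemize}

\emph{Counting.} A cell obtains at most one key of the current level per slot, so each increase of $t_*$ takes more than $M/8$ slots. After $Q\le MJ/8$ slots, $e_J$ is still undisclosed. On our event, $\Gamma_{J+1}=0$ at the output, and Lemma~\ref{lem:chain} gives $\|\nabla f(\hat x)\|^2\ge\eta^2/8$. Hence $\E\|\nabla f(\hat x)\|^2\ge\eta^2/16>\epsilon^2$. \qed

\end{document}
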